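# Counting Algebraic Image Structures with the Rao Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—The volume of a parameter space under the Rao metric measures the number of image structures that a detector must tell apart. It is shown that this volume is finite for every uniformly bounded semialgebraic family of structures of fixed positive dimension in Euclidean space. The noise is assumed to be isotropic and Gaussian, and the noise free measurements have a density which is semialgebraic up to normalization. If there are $n$ parameters and the noise has standard deviation $\sigma$, then $\sigma^n$ times the exact volume converges, as $\sigma\to0$, to the value given by the low noise approximation. This value is estimated for the plane curves of degree $r$ in the unit disc, with measurements uniform in arc length. Here $n=r(r+3)/2$, and for every $r$ the number of models under the approximation lies between $(0.39/(r\sigma))^n$ and $(45/(r\sigma))^n$. The main step is to count the curves which cross given lines at right angles.

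**Index Terms**—Algebraic curves, Fisher information, integral geometry, model complexity, o-minimal structures, Rao metric.

## 1 Introduction

An image structure can be detected by sampling its parameter space $T$ and testing each sample against the measurements. In Maybank's theory [10], the number of samples is obtained from the volume $V(T,J)$ of $T$ under the Fisher information $J$. In calculations, $J$ is replaced by a low noise approximation $K$. For the lines in the unit disc, $V(T,K)=\pi^2/(2\sqrt3\,\sigma^2)$, where $\sigma$ is the standard deviation of the noise.

Lines are the curves of degree one. How many curves of degree $r$ does an image contain, in the same sense?

It is not evident that the answer is finite. The matrix $K$ is unbounded near singular curves, for example where two branches merge or an oval shrinks to a point. It is also not evident that $V(T,K)$ approximates $V(T,J)$. At any noise level there are curves with details finer than the noise, for which the approximation is unjustified, and these curves might carry most of the volume.

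Two results are obtained for isotropic Gaussian noise.

1) For every uniformly bounded semialgebraic family satisfying the conditions in Section 3.1, both volumes are finite, and they differ by $o(\sigma^{-n})$ as $\sigma\to0$, where $n=\dim T$. Apart from a null set, $T$ can be covered by $O(\sigma^{-n})$ Rao balls of unit radius.

2) For the curves of degree $r$ in the unit disc, with measurements uniform in arc length, the number $N_r$ of models calculated from $K$ satisfies
$$\ln N_r=\frac{r(r+3)}2\left(\ln\frac1{r\sigma}+O(1)\right),$$
where the $O(1)$ term is bounded by an absolute constant.

Thus each parameter of a curve of degree $r$ contributes a factor of order $1/(r\sigma)$. A count which allows order $1/\sigma$ values for each parameter is too large by about $r^n$.

Earlier work is reviewed in Section 2 and the model is specified in Section 3. The two results are proved in Sections 4 and 5. Open questions are listed in Section 6. The appendices contain the construction of the coordinates used in Section 4.

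## 2 Counting Structures

The use of Rao volume to count distinguishable distributions is described in [15]. For image structures, the finiteness of $V(T,K)$ has been established by separate calculations for lines [10], projective transformations of the line [11] and ellipses [12]. No general theorem, and no estimate for the curves of a degree greater than two, appears to have been published.

The metric $K$ is a normalized $L^2$ norm of the normal displacement of a structure. Michor and Mumford [13] study the unnormalized metric on the infinite dimensional space of plane curves. Antonini, Cavalletti and Lerario [1] obtain the analogous metric on complex projective hypersurfaces from optimal transport and show that it is Kähler; see also [2]. Those hypersurfaces have a volume fixed by their degree. Real curves have variable length, and their components can appear and disappear.

Haussler's packing theorem [8] applies to the regions $\{f>0\}$ of the disc, where $f$ has degree at most $r$. They can be approximated to within area $\delta$ by $(C/\delta)^{n+1}$ regions. With $\delta=r\sigma$ this resembles the count obtained here. However, area measures the $L^1$ norm of the displacement, and so gives no upper bound for $K$.

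The present method uses the established idea of bounding volumes by numbers of intersections [18], [19]. The lower bound rests on polynomial interpolation and Crofton's formula, which also underlie the use of algebraic curves as sweepouts [7]. The finiteness theorem uses Yomdin–Gromov parameterization [9] and adapts an argument of Pila and Wilkie [16], in which points with nearly maximal derivatives are selected. The new step in the upper bound is to control $\det K$ by the derivative of the displacement along the curve. This derivative is the rate at which the normals to the curve sweep out the space of lines.

## 3 Probabilistic Model

### 3.1 Semialgebraic Families

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. The following assumptions are made, with $n,k\ge1$.

1. The set $T\subseteq\mathbb R^n$ is open and semialgebraic.
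2. The structures $M(\theta)$, $\theta\in T$, are the fibers of a semialgebraic set $M\subseteq T\times\mathbb R^m$. They all have dimension $k$ and lie in one bounded set.
3. The probability measure $h_\theta$ on $M(\theta)$ is the normalization of $g(\theta,y)\,d\mathcal H^k(y)$. Here $\mathcal H^k$ is $k$-dimensional volume, and $g$ is a positive semialgebraic function on $M$ with a finite integral on each fiber.

The default in [10] is $g=1$. A semialgebraic parameter manifold can be reduced to condition 1 by cutting it into finitely many cells. The examples then include collineations ($n=8$, $k=2$, $m=4$) and fundamental matrices ($n=7$, $k=3$, $m=4$) for a pair of bounded images.

Let $\varphi_\sigma$ be the Gaussian density with mean zero and covariance $\sigma^2I$. A measurement has the density
$$p(x|\theta)=\int\varphi_\sigma(x-y)\,dh_\theta(y),\qquad x\in\mathbb R^m.$$
This is the model of [10] with the heat flow taken on all of $\mathbb R^m$ and $\sigma^2=2t$. In particular, noise may carry a measurement outside the image.

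### 3.2 The Two Metrics

For a tangent vector $v$ to $T$, the Fisher information is
$$v^\top J(\theta)v=\int\frac{(\partial_vp(x|\theta))^2}{p(x|\theta)}\,dx.$$

For almost every $\theta$ and $h_\theta$-almost every $y$, the set $M$ near $(\theta,y)$ is a smooth manifold which projects submersively to $T$. If $(v,\dot y)$ is tangent to $M$, then the component of $\dot y$ normal to $M(\theta)$ depends only on $v$ and $y$. Denote it by $w_v(y)$. The approximation in [10, Eq. (34)] is
$$K=\sigma^{-2}G,\qquad v^\top G(\theta)v=\int\|w_v(y)\|^2\,dh_\theta(y).\tag{1}$$

The volume under $G$ is $V(T,G)=\int_T(\det G)^{1/2}d\theta$, and similarly for $J$ and $K$. Null sets on which these matrices are undefined are ignored. Let $b(n)$ be the volume of the Euclidean unit ball. With the value $\gamma=1/2$ adopted in [10], the number of models is $V(T,K)/b(n)$.

## 4 Finiteness of the Volume

### 4.1 Coordinates on T

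**Theorem 1.** *Under the assumptions of Section 3.1, there are finitely many charts $(0,1)^n\to T$, independent of $\sigma$, whose images have a union $T_0$ of full measure and in which*
$$J(\theta)\le C(1+\sigma^{-2})I,\qquad\sigma>0.\tag{2}$$
*The constant $C$ depends only on the family. Consequently $V(T,J)<\infty$, and for $\sigma\le1$ the set $T_0$ is covered by $O(\sigma^{-n})$ Rao balls of radius one. Furthermore,*
$$\lim_{\sigma\to0}\sigma^nV(T,J)=V(T,G)<\infty.\tag{3}$$

Analyticity cannot replace the semialgebraic hypothesis. The curves $x_2=\theta^{-1}\sin(\theta x_1)$, $0\le x_1\le1$, $\theta>1$, are uniformly bounded and have bounded slopes. For large $\theta$, $G(\theta)$ is comparable to $\theta^{-2}$, thus $V(T,G)=\infty$.

The strategy is to find coordinates in which the points of a structure, and the square roots of their weights, change at bounded rates. The following proposition is proved in Appendix B. Let $Q=(0,1)^k$.

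**Proposition 1.** *There are finitely many $C^1$ charts $(0,1)^n\to T$, with disjoint images whose union has full measure, such that in each chart*
$$\int F\,dh_\theta=\sum_j\int_QF(y_j(\theta,u))\,a_j(\theta,u)^2\,du\tag{4}$$
*for all bounded Borel functions $F$. The sum is finite, $y_j(\theta,u)\in M(\theta)$ and $a_j>0$. The functions $y_j$, $a_j$ are $C^1$ and bounded, and their first derivatives are bounded.*

### 4.2 Bound for the Fisher Information

Fix $\theta$ and $v$ in one chart, and let a dot denote $\partial_v$. Choose $(j,u)$ at random with density $a_j^2$ and set $Y=y_j(\theta,u)$. Let $X=Y+\sigma Z$, where $Z$ is an independent standard Gaussian vector. Then $X$ has density $p(\cdot|\theta)$. Differentiation under the integral in (4) gives
$$\sigma\,\partial_v\ln p(X|\theta)=E\left[Z\cdot\dot y_j+2\sigma\,\dot a_j/a_j\mid X\right].\tag{5}$$
Conditional expectation is a contraction in $L^2$. Also,
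$$E(Z\cdot\dot y_j)^2=E\|\dot y_j\|^2,\qquad E(\dot a_j/a_j)^2=\sum_j\int_Q\dot a_j^2\,du,$$
and both quantities are at most a constant times $\|v\|^2$. This proves (2). The covering is obtained from a square grid in each chart, with spacing a small multiple of $\sigma$.

### 4.3 The Low Noise Limit

For a vector field $\xi\in L^2(h_\theta;\mathbb R^m)$, define $A_\sigma\xi=E[Z\cdot\xi(Y)\mid X]$. Let $\xi^\top$ and $\xi^\perp$ be the parts of $\xi$ tangent and normal to $M(\theta)$. It is shown that
$$\lim_{\sigma\to0}\|A_\sigma\xi\|_2=\|\xi^\perp\|_2.\tag{6}$$

The measure $h_\theta$ is carried by a smooth embedded $k$-manifold $M'$ on which its density is smooth and positive. The maps $A_\sigma$ are linear contractions, so it suffices to prove (6) for smooth $\xi$ with compact support in $M'$.

For the tangential part, integration by parts gives
$$p(x|\theta)\,(A_\sigma\xi^\top)(x)=\sigma\int\xi^\top\cdot\nabla_y\varphi_\sigma(x-y)\,dh_\theta
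=-\sigma\int\varphi_\sigma(x-y)\operatorname{div}_{h_\theta}\xi^\top\,dh_\theta.$$
The weighted divergence is bounded, thus $A_\sigma\xi^\top=O(\sigma)$ uniformly.

For the normal part, use a partition of unity to construct a smooth, compactly supported function $F$ on $\mathbb R^m$ such that $F=0$ and $\nabla F=\xi^\perp$ on $M'$. Taylor's theorem yields
$$Z\cdot\xi^\perp(Y)=F(X)/\sigma+O(\sigma\|Z\|^2).$$
The first term on the right is a function of $X$. It follows that $A_\sigma\xi^\perp$ differs from $Z\cdot\xi^\perp(Y)$ by $O(\sigma)$ in $L^2$. This proves (6).

Now take $\xi(Y)=E[\dot y_j\mid Y]$. The first term in (5) is $A_\sigma\xi$ and the second is $O(\sigma)$ in $L^2$. For almost every $\theta$, $\xi^\perp=w_v$, because $y_j(\theta,u)\in M(\theta)$ identically. Hence $\sigma^2J\to G$ almost everywhere. Equation (3) follows from (2) and bounded convergence in each chart. ∎

## 5 Application to Algebraic Curves

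### 5.1 Parameter Space for Curves

Let $D$ be the closed unit disc. Let $f$ be a real polynomial of degree at most $r$ in two variables, scaled so that $f(0)=1$. The other $n=r(r+3)/2$ coefficients form the vector $\theta$. Set $M(\theta)=\{x\in D:f(x)=0\}$.

Let $T_r$ be the open semialgebraic set on which $M(\theta)$ is nonempty, contains no zero of $\nabla f$, and is transverse to $\partial D$. Each $M(\theta)$, $\theta\in T_r$, is a finite union of ovals and arcs with end points on $\partial D$. The measure $h_\theta$ is $ds/L(\theta)$, where $s$ is arc length and $L(\theta)$ is the total length.

Only a null set of the curves meeting $D$ is omitted. A singularity at a given point imposes three independent linear conditions, a tangency at a given point of $\partial D$ imposes two, and $f(0)=0$ imposes one. The omitted curves therefore form a semialgebraic set of dimension at most $n-1$ in the projective space of polynomials.

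**Theorem 2.** *For every $r\ge1$, the family $T_r$ satisfies*
$$r^{-n}\le\sqrt{n!}\;V(T_r,G)\le\frac{((4\pi+2)r)^n}{n!}\le\left(\frac{79.2}{r}\right)^n.\tag{7}$$
*The number of models $N_r=V(T_r,K)/b(n)$ satisfies*
$$\left(\frac{0.39}{r\sigma}\right)^n\le N_r\le\left(\frac{45}{r\sigma}\right)^n.\tag{8}$$
*For each fixed $r$, $V(T_r,J)/V(T_r,K)\to1$ as $\sigma\to0$.*

Write $\nu=\nabla f/\|\nabla f\|=(\cos\alpha,\sin\alpha)$ and $\tau=(-\sin\alpha,\cos\alpha)$. The normal displacement at $x\in M(\theta)$ is the covector
$$\omega(x)=-d_\theta f(x)/\|\nabla f(x)\|$$
on $T_r$. By (1), $G=\int\omega\,\omega^\top dh_\theta$. The integral form of the Cauchy–Binet formula gives
$$n!\det G=\int\det(\omega(x_1),\ldots,\omega(x_n))^2\,dh_\theta^n.$$
Let $\Delta(\theta)$ be the largest absolute value of the determinant in this integral, over all points $x_1,\ldots,x_n$ of $M(\theta)$. Then
$$L^{-n}\int|\det(\omega(x_1),\ldots,\omega(x_n))|\,ds^n\le\sqrt{n!\det G}\le\Delta.\tag{9}$$

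### 5.2 Points and Lines Swept Out by a Curve

Lines are given the invariant measure $d\rho\,d\alpha$, where $\rho$ is the distance from the origin and $\alpha$ is the direction of the normal. The lines meeting $D$ have measure $2\pi$. It is convenient to allow negative $\rho$, with $(\rho,\alpha)$ identified with $(-\rho,\alpha+\pi)$.

The manifold of pairs $(\theta,x)$, $x\in M(\theta)$, has local coordinates $(\theta,s)$ with $\partial x/\partial s=\tau$. On this manifold $\nu\cdot dx=\omega$. Let $\kappa=\partial\alpha/\partial s$ and $\omega'=\partial\omega/\partial s$. Let $\equiv$ denote equality of 2-forms up to sign and up to terms which do not contain $ds$. Four types of data are attached to a point of the curve.

**P.** The point itself. Area pulls back to
$$(\nu\cdot dx)\wedge(\tau\cdot dx)\equiv\omega\wedge ds.$$

**T.** The tangent line, which has coordinates $(\nu\cdot x,\alpha)$. The measure on lines pulls back to
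$$d(\nu\cdot x)\wedge d\alpha=\omega\wedge d\alpha\equiv\kappa\omega\wedge ds.$$

**N.** The normal line, which has coordinates $(\tau\cdot x,\alpha+\pi/2)$. The measure on lines pulls back to
$$d(\tau\cdot x)\wedge d\alpha=(\tau\cdot dx)\wedge d\alpha=-d(\nu\cdot dx)\equiv\omega'\wedge ds.$$

**E.** The polar angle $\phi$, if the point is an end point. By transversality, $\phi$ is locally a smooth function of $\theta$. The identity $\omega=\nu\cdot dx$ shows that $\omega=c\,d\phi$ with $|c|\le1$.

Choose one type for each $i=1,\ldots,n$. Let $\eta_i$ be the corresponding covector $\omega$, $\kappa\omega$, $\omega'$ or $d\phi$ at $x_i$. Let $\mu_i$ be arc length for the first three types and counting measure on the end points for type E. Let $\Psi$ send $(\theta,x_1,\ldots,x_n)$ to the $n$ items of data.

The domain and target of $\Psi$ have equal dimensions. In a nonzero product of the above forms, every available $ds_i$ must occur. The absolute Jacobian is therefore $|\det(\eta_1,\ldots,\eta_n)|$, and the area formula gives
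$$\int_{T_r}\int|\det(\eta_1,\ldots,\eta_n)|\,d\mu_1\cdots d\mu_n\,d\theta=\int\#\Psi^{-1}(z)\,dz.\tag{10}$$

**Lemma 1.** *If $l$ of the types are T or N and the rest are E, then $\#\Psi^{-1}(z)\le(2r-1)^l$ for almost every $z$.*

*Proof.* By Sard's theorem, $z$ may be assumed to be a regular value. Each prescribed end point gives one equation of degree one in $\theta$. Give each prescribed line an affine parameterization $x_i(u_i)$. Let $\tau_i$ be the required tangent direction, which is parallel to the line for type T and perpendicular to it for type N. The line gives the equations
$$f(x_i(u_i))=0,\qquad\tau_i\cdot\nabla f(x_i(u_i))=0.$$
Their degrees in $(\theta,u_i)$ are at most $(1,r)$ and $(1,r-1)$. In all, there are $n+l$ equations in $n+l$ unknowns.

Each preimage of $z$ is a nonsingular solution. Indeed, a vector in the kernel of the linearized system keeps each $x_i$ on the curve and on its line, and fixes the tangent directions and the prescribed end points, to first order. It thus lies in the kernel of $d\Psi$, which is zero.

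By the multihomogeneous Bézout theorem [14], the number of nonsingular solutions is at most the coefficient of $A^nB_1\cdots B_l$ in
$$A^{n-l}\prod_{i=1}^l(A+rB_i)(A+(r-1)B_i).$$
This coefficient is $(2r-1)^l$. ∎

### 5.3 Lower Bound

Take every type to be P. Any $n$ points lie on a curve of degree at most $r$. The $n$-tuples lying on curves omitted in Section 5.1 form a set of dimension at most $2n-1$. Thus almost every element of $D^n$ has a preimage, and the right-hand side of (10) is at least $\pi^n$.

Crofton's formula [18] gives
$$2L(\theta)=\int\#(M(\theta)\cap\ell)\,d\ell\le2\pi r.$$
On integrating (9), it follows that $\sqrt{n!}\,V(T_r,G)\ge\pi^n/(\pi r)^n=r^{-n}$.

### 5.4 Upper Bound

Formula (10) cannot be applied directly to $\Delta$, because the maximizing points depend on the whole curve. The next lemma replaces the maximum by an integral. The factor $1/n!$ is what produces the correct dependence on $r$.

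For fixed $\theta$, let $\beta$ be the measure on covectors obtained by adding:

1. the image of $ds$ under $\omega'$;
2. the image of $ds/(2\pi)$ under $\kappa\omega$;
3. a mass $1/2$ at $d\phi$ for each end point.

**Lemma 2.**
$$\Delta(\theta)\le\frac1{n!}\int|\det(\eta_1,\ldots,\eta_n)|\,d\beta^n.\tag{11}$$

*Proof.* Choose a base point $b_j$ on each component of $M(\theta)$, taking an end point if the component is an arc. Traverse each component from its base point. A change of direction changes only the sign of $\omega'$, and has no effect on (11).

Form a measure space $\Sigma$ by adding to $(M(\theta),ds)$ one atom of unit mass for each component. Define $\eta$ on $\Sigma$ to be $\omega'$ on the curve and $\omega(b_j)$ at the $j$th atom.

Given $x_1,\ldots,x_n$, order the points along each component. Replace each column $\omega(x_i)$, other than the first on its component, by its difference from the preceding original column. The determinant is unchanged. Each difference is the integral of $\omega'$ between consecutive points. The first column on a component is $\omega(b_j)$ plus the integral of $\omega'$ from $b_j$ to the first point.

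The columns now have the form $\int_{A_i}\eta$, for pairwise disjoint sets $A_i\subseteq\Sigma$. By multilinearity,
$$|\det(\omega(x_1),\ldots,\omega(x_n))|\le\int_{A_1\times\cdots\times A_n}|\det\eta|\le\frac1{n!}\int_{\Sigma^n}|\det\eta|.$$
The last inequality holds because the $n!$ permuted products are disjoint and give equal integrals. This proves (11) with $\beta$ replaced by $\omega'_*ds+\sum_j\delta_{\omega(b_j)}$.

Next choose the $b_j$ independently at random. On an arc, give each end probability $1/2$. On an oval, use the density $|\kappa|/\int|\kappa|\,ds$, which is at most $|\kappa|/(2\pi)$ because the tangent makes a full turn.

Expand the $n$-fold product measure and take expectations. A term which contains an atom twice is zero. In the other terms, independence allows each atom to be replaced by its mean measure. The expectation is therefore at most the integral against the $n$-fold product of the mean measure. Finally, $|\det|$ is absolutely homogeneous in each column, so the weight $|\kappa|$ can be moved into the column. At an end point, replacing $\omega$ by $d\phi$ does not decrease $|\det|$. This gives (11). ∎

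Integrate (11) over $T_r$ and expand $\beta^n$ according to the three parts of $\beta$. Apply (10) and Lemma 1 to each term. An index of type N contributes a factor of at most $2\pi(2r-1)$, one of type T at most $2r-1$, and one of type E at most $\pi$. Hence
$$\int_{T_r}\Delta\,d\theta\le\frac{\big((2\pi+1)(2r-1)+\pi\big)^n}{n!}\le\frac{((4\pi+2)r)^n}{n!}.$$
Together with (9), this gives the middle inequality in (7). The last follows from $n!\ge(n/e)^n$, $n\ge r^2/2$ and $2e(4\pi+2)<79.2$.

The formula $b(n)=\pi^{n/2}/\Gamma(1+n/2)$ and the inequalities $1\le n!/\Gamma(1+n/2)^2\le2^n$ yield
$$\pi^{n/2}\le b(n)\sqrt{n!}\le(2\pi)^{n/2}.$$
Now (8) follows from (7), since $(2\pi)^{-1/2}>0.39$ and $79.2/\sqrt\pi<45$. The assertion about $J$ follows from Theorem 1. This completes the proof of Theorem 2. ∎

By (7), the quantity $r(\sqrt{n!}\,V(T_r,G))^{1/n}$ lies between $1$ and $79.2$. For lines, the exact volume in [10] gives a value close to $2.01$.

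### 5.5 Number of Samples

The number $N_r$ is a ratio of volumes. It also determines the size of a smallest set of samples, to within a bounded factor for each parameter.

**Corollary.** *Fix $r$. Let $S_r$ be the least number of closed unit balls, under the path distance of $K$, which cover $T_r$. Then, as $\sigma\to0$,*
$$(1-o(1))N_r\le S_r\le(2^n+o(1))N_r.$$

*Proof.* The matrix $G$ is continuous on $T_r$. It is positive definite if $f$ is irreducible of degree $r$. In that case a null vector $\dot f$ vanishes on an arc of the curve, so it is a constant multiple of $f$, and $\dot f(0)=0$ forces $\dot f=0$. Thus $G$ is singular only on a closed null subset of $T_r$.

A unit ball for $K$ is a ball of radius $\sigma$ for $G$. Let $H\subset T_r$ be a compact set on which $G$ is positive definite. Balls of radius $\sigma$ which meet $H$ have $G$-volume $(1+o(1))b(n)\sigma^n$, uniformly. The lower bound follows on exhausting the volume by such sets $H$.

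For the upper bound, take a maximal $\sigma$-separated subset of $H$. The open balls of radius $\sigma/2$ about its points are disjoint, so $H$ is covered by at most $(2^n+o(1))N_r$ balls of radius $\sigma$. In each chart of Theorem 1, $G$ is bounded, and the boundary of the cube together with the singular set of $G$ is a compact null set. Given $\epsilon>0$, $H$ can therefore be chosen so that the rest of $T_0$ is covered by $\epsilon\sigma^{-n}$ balls centered on grid points, for all small $\sigma$. A finite union of closed balls containing the dense set $T_0$ contains $T_r$. Now let $\epsilon\to0$. ∎

## 6 Conclusion

Under the assumptions of Section 3.1, the Rao volume is always finite, and the low noise approximation gives the correct coefficient of $\sigma^{-n}$. No separate analysis of degenerate structures is needed. For plane curves of degree $r$ in the disc, the number of models under this approximation is $(c_r/(r\sigma))^{r(r+3)/2}$, with $0.39\le c_r\le45$.

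The following questions remain open.

1. Does $c_r$ converge as $r\to\infty$?
2. The comparison of $J$ with $K$ is made at fixed degree. Does an estimate like (8) hold for $J$ whenever $r\sigma$ is below an absolute constant?
3. What is the corresponding growth rate for algebraic surfaces?

## Appendix A: Definable Families

"Definable" means definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [5]. It contains the semialgebraic sets and the logarithm. The following standard facts are used [4].

- Definable sets have finite cell decompositions, and a definable set with empty interior is null and nowhere dense.
- A definable function on an open set is $C^1$ on a dense open definable subset.
- A point can be chosen definably from each member of a definable family of nonempty sets.
- The functions of one variable in a definable family are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

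Two deeper results are required.

**Integration** [3]. For a semialgebraic family of sets, the set of parameters at which the volume is finite is globally subanalytic. On that set the volume is a polynomial in globally subanalytic functions and their logarithms. In particular, parametric integrals of nonnegative semialgebraic functions are definable.

**Uniform parameterization** [9]. Let $X_\theta$, $\theta\in S$, be a definable family of nonempty, closed, uniformly bounded sets of pure dimension $k$. Then $S$ has a finite cell decomposition such that, over each cell, there are finitely many definable maps $(\theta,u)\mapsto\chi_j(\theta,u)\in X_\theta$, $u\in[0,1]^k$, of class $C^3$, with the following properties. Their $u$-derivatives of orders at most three are uniformly bounded. For each $\theta$ their images cover $X_\theta$, and their restrictions to $Q$ are diffeomorphisms onto pairwise disjoint submanifolds which are open in $X_\theta$.

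**Lemma 3.** *Let $U_\theta\subset\mathbb R^k$ be nonempty open sets and let $Y_\theta$ be $C^1$ maps on $U_\theta$. Suppose that both families are definable and uniformly bounded. Over each cell of a finite decomposition of the parameter set, there are finitely many definable diffeomorphisms $\psi_j(\theta,\cdot)$ from $Q$ onto disjoint open subsets of $U_\theta$, whose union has full measure, such that $\psi_j$ and $Y_\theta\circ\psi_j$ are $C^3$ in $(\theta,u)$ with bounded $u$-derivatives of orders at most three.*

*Proof.* Let $\Gamma$ be the graph of $Y_\theta$. The set $B=\overline\Gamma\setminus\Gamma$ is the part of $\overline\Gamma$ above $\partial U_\theta$, and is compact and nonempty. Apply uniform parameterization to
$$X_\theta=\{(z,\operatorname{dist}(z,B)):z\in\overline\Gamma\}.$$

Suppose that $X_\theta$ is a $C^1$ manifold near $(z,0)$, where $z\in B$. The last coordinate has a minimum there, so the tangent space is horizontal and the slopes of chords between nearby points tend to zero. Let $z'\in\Gamma$ tend to $z$, and let $z''$ be a nearest point of $B$ to $z'$. The chord above $z'$, $z''$ has slope one, which is a contradiction.

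The images of $Q$ therefore lie above $\Gamma$. There the projection to $U_\theta$ is injective and has a locally Lipschitz inverse. Its compositions with the $\chi_j$ are the required maps $\psi_j$. The images of the faces of the cube are null. ∎

**Lemma 4.** *Let $S\subseteq\mathbb R^n$ be open and let $F:S\times Q\to\mathbb R$ be definable and $C^1$, with $F$ and $\partial_uF$ bounded. Then there are a dense open definable set $S_0\subseteq S$ and a bounded definable $C^1$ map $\Phi$ from $S_0$ to a Euclidean space such that*
$$|\partial_vF(\theta,u)|\le\|d\Phi_\theta(v)\|,\qquad\theta\in S_0,\ u\in Q,\ v\in\mathbb R^n.$$

*Proof.* For any differentiable choice $u(\theta)$,
$$(d_\theta F)(\theta,u(\theta))=d[F(\theta,u(\theta))]-\partial_uF\cdot du(\theta).\tag{12}$$

Suppose that $\sup_u|\partial_{\theta_i}F|=\infty$ along a segment parallel to the $i$th axis. Choose $u(\theta,R)$ definably on this segment so that $|\partial_{\theta_i}F|\ge R$. The coordinates of $u$ and the function $F(\theta,u(\theta,R))$ are bounded, and have a number of monotone pieces bounded independently of $R$. By (12), the integral of $|\partial_{\theta_i}F|$ along the segment is bounded independently of $R$, which is impossible. It follows that $\sup_u\|d_\theta F\|$ is finite outside a nowhere dense definable set.

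Partition the remaining set according to the dimension $l$ of the span of the covectors $d_\theta F(\theta,u)$, $u\in Q$. If $l=0$, take $\Phi=0$. Otherwise, choose definably $u^1(\theta),\ldots,u^l(\theta)$ so that the exterior product of their covectors has norm at least half of its supremum. By Cramer's rule, every $d_\theta F(\theta,u)$ is a combination of these $l$ covectors, with coefficients of absolute value at most two.

Discard a nowhere dense set so that the parts are open and the $u^i$ are $C^1$. By (12), a sufficiently large constant multiple of the map $\theta\mapsto(u^i(\theta),F(\theta,u^i(\theta)))_{i\le l}$, padded with zeros, has the required property. ∎

## Appendix B: Proof of Proposition 1

After a semialgebraic change of coordinates, $T$ may be assumed to be bounded. Whenever $T$ is subdivided, the cells of dimension less than $n$ are discarded and the others are treated separately.

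*Step 1: a definable map which generates $h_\theta$.* By $C^1$ cell decomposition, $M(\theta)$ is, apart from an $h_\theta$-null set, a finite disjoint union of graphs over open subsets of coordinate $k$-planes. In these coordinates $g\,d\mathcal H^k$ has a semialgebraic density.

By the integration theorem, the mass of each graph is definable, and so are the successive conditional distribution functions of its coordinates. Their quantile functions are then definable. Applied in turn, as in [17], they map the uniform measure on $Q$ to the normalized measure on the graph.

Divide the first coordinate of $Q$ into intervals with lengths equal to the probabilities of the graphs, and use one of these maps, rescaled, on each part. The result is a definable family $Y_\theta:Q\to M(\theta)$ which carries Lebesgue measure to $h_\theta$. On the null set where the construction is undefined, let $Y_\theta$ be a definably chosen point of $M(\theta)$.

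*Step 2: bounded derivatives in $u$.* Apply Lemma 3 on the open set of full measure where $Y_\theta$ is $C^1$. This gives (4), with $y_j=Y_\theta\circ\psi_j$ and with weights $W_j=|\det\partial_u\psi_j|>0$ in place of $a_j^2$. The $W_j$ are $C^2$ and have bounded $u$-derivatives of orders at most two.

Their square roots are controlled by a form of Glaeser's argument [6]. At $z\in Q$, set $\delta_i=\min(z_i,1-z_i)$. Positivity and Taylor's theorem give $|\partial_iW_j|\le W_j/\epsilon+C\epsilon$ for $0<\epsilon\le\delta_i$. The choice $\epsilon=\min(\sqrt{W_j},\delta_i)$ yields
$$|\partial_i\sqrt{W_j}|\le C/\delta_i.\tag{13}$$

Substitute $z_i=q(u_i)$, where $q(s)=30\int_0^sx^2(1-x)^2dx$. The maps $y_j$ still have bounded $u$-derivatives. The new weight is $a_j^2$, where
$$a_j=\sqrt{W_j(\theta,z)}\;\prod_i\sqrt{30}\,u_i(1-u_i).$$
Since $q'(u_i)^{3/2}\le C\delta_i$, (13) shows that $\partial_ua_j$ is bounded.

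*Step 3: bounded derivatives in $\theta$.* Apply Lemma 4 to each $a_j$ and to each coordinate of each $y_j$. Join the resulting maps into one bounded definable $C^1$ map $\Phi$ on a dense open set $S_0$.

Apply Lemma 3 to the single map $\Phi$, with $n$ in place of $k$. This gives finitely many disjoint charts $(0,1)^n\to S_0$, covering all but a null set, in which $d\Phi$ is bounded. By Lemma 4, the $\theta$-derivatives of $y_j$ and $a_j$ are bounded in these charts. ∎
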